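# The Cost of High Confidence in CVaR Optimization: Logarithmic Complexity and a Curvature Threshold under Gaussian Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many loss evaluations are needed to minimize the conditional value-at-risk (CVaR) at tail probability $\delta$ when the algorithm may choose its scenarios. The uncertainty is Gaussian, and an evaluation returns the loss and a subgradient in the decision. The loss is convex and Lipschitz in the decision, is Lipschitz with curvature at most $\beta$ in the random input, and has hazard rate at most $\lambda$ below its value-at-risk. With the Lipschitz constants, the domain diameter, and a tail condition number held fixed, we show that the product $\beta\lambda$ separates two regimes. If $\beta\lambda<1$, the dimension-free complexity at small accuracies $\varepsilon\le1/\lambda$ is $\varepsilon^{-2}\log(1/\delta)$, up to powers of $\log(1/\varepsilon)$. If $\beta\lambda>1$, the complexity at a small fixed accuracy is a power of $1/\delta$, and its exponent is within an absolute constant factor of $1-1/(\beta\lambda)$. The lower bounds hold for all randomized algorithms. The upper bounds come from sampling a Fermi–Dirac dual distribution whose smoothing parameter is held fixed.

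## 1. Introduction and motivation

Minimizing CVaR at a high confidence level $\alpha=1-\delta$ is expensive because only a fraction $\delta$ of the scenarios affects the objective. For general distributions accessed by sampling, about $1/(\delta\varepsilon^2)$ evaluations are necessary and sufficient to reach accuracy $\varepsilon$ [18]. Adaptive importance sampling aims to remove the factor $1/\delta$.

Asness, Keith, Lazarov, Malandii, and Uryasev [4] proposed taking the sampler from the dual representation of CVaR. Their method, EASIeST, regularizes the risk envelope with a Fermi–Dirac entropy and samples from the resulting sigmoid weights. Their analysis concerns finitely many scenarios and does not quantify the saving in $1/\delta$.

This leaves two questions. How much of the factor $1/\delta$ can be removed once the cost of finding the tail is counted? For which losses can it be removed? We answer both for a class of Lipschitz losses with Gaussian inputs of arbitrary dimension.

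### 1.1. Related work on importance sampling for CVaR optimization

Adaptive changes of measure for tail risks and stochastic optimization have mainly been analyzed through limit theorems [2, 6, 14]. Deo, Murthy, and Sarker [11] obtain asymptotic variances that are subpolynomial in $1/\delta$ under regular variation assumptions. Lam and Meesena [16] show that initialization matters for stochastic gradient methods even with variance reduction. For $n$ given scenarios, Carmon and Hausler [9] obtain complexity $\widetilde O(n\varepsilon^{-2/3}+\varepsilon^{-2})$, but resolving a tail of mass $\delta$ with equally weighted scenarios requires $n\ge1/\delta$.

In reliability analysis, the product of curvature and reliability index appears in Breitung's asymptotic formula [8]. Concavity in the random input underlies the guarantees for the large-deviation approximations in [21]. Smoothed indicators are used as sampling densities in [19], and high-dimensional Gaussian importance sampling is studied in [22]. Obstacles to black-box rare-event simulation are discussed in [3].

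Our sampling subroutine is not new. It is the proximal sampler of [10, 17] with a version of the two-point rejection step of Gopi, Lee, and Liu [13]. The query complexity of sampling arbitrary Lipschitz tilts of a Gaussian is studied in [23]. Our lower bounds use two familiar devices: hidden sign vectors [1] and hidden regions of large mass, as in [15].

To our knowledge, these works do not give a dimension-free evaluation bound for CVaR minimization that is logarithmic in $1/\delta$, a matching lower bound, or the threshold at which such a bound fails.

### 1.2. Background

Let $\mathcal X\subset\mathbb R^d$ be nonempty, compact, and convex, with diameter at most $R$. Let $\omega\sim P=N(0,I_m)$ and $\delta=1-\alpha\le1/20$. We consider

$$
f^\star=\min_{x\in\mathcal X}f(x),\qquad f(x)=\mathrm{CVaR}_\alpha\big(F(x,\omega)\big).
$$

Here $f(x)$ is the largest conditional mean of $F(x,\cdot)$ over events of probability $\delta$. The Rockafellar–Uryasev formula [20] reads

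$$
f(x)=\min_tV(x,t),\qquad V(x,t)=t+\frac{\Psi(x,t)}{\delta},\qquad \Psi(x,t)=\mathbb E\big(F(x,\omega)-t\big)_+ .
$$

The minimum is attained at the value-at-risk $t_x=\inf\{t:S_x(t)\le\delta\}$, where

$$
S_x(t)=P\big(F(x,\omega)>t\big),\qquad \bar S_x(t)=\max\{S_x(t),\delta\}.
$$

An *oracle call* at any $(x,\omega)\in\mathcal X\times\mathbb R^m$ returns $F(x,\omega)$ and a measurable subgradient $g(x,\omega)$ with respect to $x$. We make three assumptions, whose constants are known to the algorithm.

- **(A1)** $F(\cdot,\omega)$ is convex, and $\|g(x,\omega)\|\le G$.
- **(A2)** $F(x,\cdot)$ is $H$-Lipschitz, and $F(x,\cdot)-\frac\beta2\|\cdot\|^2$ is concave.
- **(A3)** For every $x$, the function $\log\bar S_x$ is $\lambda$-Lipschitz.

Differentiability is not required. Assumption (A3) bounds the hazard rate of the loss below its value-at-risk, and Lemma 2.2 gives a simple sufficient condition for it.

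Let $Z$ be standard normal, with survival function $\bar\Phi$. Put $z=\bar\Phi^{-1}(\delta)$ and $c=\mathrm{CVaR}_\alpha(Z)$. The number $c$ is also the hazard rate of $Z$ at $z$. It satisfies $c\ge\max\{z,2\}$, and $c^2\sim2\log(1/\delta)$ as $\delta\to0$. The two dimensionless parameters are

$$
\varrho=\beta\lambda,\qquad \kappa=\lambda H/c .
$$

The tail condition number $\kappa$ is always at least $1$, and a linear function of $\omega$ attains this value.

### 1.3. Contributions

Fix $\kappa$ and $\varrho$, and set $G=R=H=1$, $\lambda=\kappa c$, and $\beta=\varrho/\lambda$. Let $\mathcal N(\delta,\varepsilon)$ be the smallest number of oracle calls with which a randomized algorithm finds $\hat x$ satisfying $f(\hat x)\le f^\star+\varepsilon$ with probability at least $2/3$. The guarantee must hold for every instance of (A1)–(A3), in all dimensions $d$ and $m$.

**Theorem 1.1 (Complexity of CVaR minimization).** *Fix $\kappa\ge2$ and $\varrho\ge0$.*

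*(i) If $\varrho<1$, there are $C_1,C_2>0$, depending only on $\kappa$ and $\varrho$, such that for all $\delta\le1/20$ and $0<\varepsilon\le\min\{2^{-9},1/\lambda\}$,*

$$
C_1\frac{\log(1/\delta)}{\varepsilon^2}\le\mathcal N(\delta,\varepsilon)\le C_2\frac{\log(1/\delta)}{\varepsilon^2}\log^6\frac1\varepsilon .
$$

*(ii) If $\varrho\le1$, then $\mathcal N(\delta,\varepsilon)$ is bounded by a polynomial in $\log(1/\delta)$ and $1/\varepsilon$.*

*(iii) If $\varrho>1$, then for every sufficiently small fixed $\varepsilon>0$,*

$$
\frac1{250}\Big(1-\frac1\varrho\Big)\le\liminf_{\delta\to0}\frac{\log\mathcal N(\delta,\varepsilon)}{\log(1/\delta)}\le\limsup_{\delta\to0}\frac{\log\mathcal N(\delta,\varepsilon)}{\log(1/\delta)}\le1-\frac1\varrho .
$$

**Main contributions.**

- *A window for the smoothing parameter.* The Fermi–Dirac distribution with parameter $\gamma$ controls the tail when $\gamma>\lambda$, and it is strongly log-concave when $\gamma<1/\beta$. We keep $\gamma$ in this window whenever the window is nonempty. This differs from [4], whose implementation increases $\gamma$ geometrically.
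- *Dimension-free guarantees.* Theorem 4.2 counts every evaluation, including those spent on sampling, and allows any starting point. For losses concave in $\omega$, a bound polynomial in $\log(1/\delta)$ and $1/\varepsilon$ holds without (A3).
- *Limits for all methods.* In our oracle model, the factor $\log(1/\delta)$ is necessary even for concave losses. Once $\varrho>1$, no sampler avoids a power of $1/\delta$ in the worst case.

> **Algorithm 1: CVaR minimization with fixed Fermi–Dirac smoothing.**
>
> **Input:** an interval of candidate thresholds.
>
> **Repeat** until the interval is short:
>
> *Step 1.* Choose the two thresholds $t$ that trisect the interval.
>
> *Step 2.* For each, approximately minimize $V(\cdot,t)$ using subgradients sampled from the tail.
>
> *Step 3.* Estimate the two values, and discard the outer third next to the larger one.
>
> **Output:** the decision with the smallest estimated value over all rounds.

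### 1.4. Paper organization

Section 2 derives the sampling distributions and the inequalities behind the method. Section 3 proves convergence with exact samples. Section 4 implements the sampler and counts oracle calls. Section 5 proves the lower bounds and Theorem 1.1. Section 6 lists what remains open.

## 2. Algorithm derivation

### 2.1. Gaussian preliminaries

We use three standard facts [5, 7].

- **(F1)** By Gaussian isoperimetry, an $H$-Lipschitz function of $\omega\sim P$ has the law of $Q(Z)$ for some nondecreasing $H$-Lipschitz function $Q$.
- **(F2)** Let $\pi$ be $a$-strongly log-concave. For Lipschitz $\phi$, we have $\mathrm{Var}_\pi\phi\le a^{-1}\mathbb E_\pi\|\nabla\phi\|^2$. If $\log(d\pi'/d\pi)$ is $L$-Lipschitz, the Talagrand and logarithmic Sobolev inequalities give the Wasserstein bound $W_2(\pi',\pi)\le L/a$.
- **(F3)** If $\phi$ is $L$-Lipschitz and has mean zero under $N(y,hI)$, then $\mathbb Ee^{u\phi}\le e^{u^2L^2h/2}$.

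Write $Q_x$ for the function that (F1) associates with $F(x,\cdot)$. Then $t_x=Q_x(z)$.

**Lemma 2.1 (Tail scales).** *Under (A2) and (A3), we have $\kappa\ge1$ and*

$$
f(x)-\mathrm{CVaR}_{1-2\delta}\big(F(x,\omega)\big)\le2H/c .
$$

*Proof.* For $u>0$, we have $\bar\Phi(z-u)\le S_x(t_x-Hu)\le\delta e^{\lambda Hu}$. Letting $u\downarrow0$ gives $c\le\lambda H$.

Regard $z$ and $c$ as functions of $\ell=\log(1/\delta)$. Then $dc/d\ell=c-z$, and $1-c(c-z)=\mathrm{Var}(Z\mid Z>z)\ge0$. Hence $d(c^2)/d\ell\le2$. For $c'=\mathrm{CVaR}_{1-2\delta}(Z)\ge0$, this gives $c-c'\le2\log2/(c+c')\le2/c$.

Both $Q_x(Z)$ and $HZ-Q_x(Z)$ are nondecreasing functions of $Z$. CVaR is additive for such variables and nondecreasing in its level. The difference in the statement is therefore at most $H(c-c')$. ∎

**Lemma 2.2 (A sufficient condition for (A3)).** *Let $s>0$. Suppose that for each $x$ there is a unit vector $e$ with $F(x,\omega+ue)\ge F(x,\omega)+su$ for all $\omega$ and all $u\ge0$. Then (A3) holds with $\lambda=c/s$.*

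*Proof.* Let $A=\{F(x,\cdot)>t\}$. Then $A+ue\subset\{F(x,\cdot)>t+su\}$. The Neyman–Pearson lemma gives $P(A+ue)\ge\bar\Phi(\bar\Phi^{-1}(P(A))+u)$. Thus the nondecreasing function $\bar\Phi^{-1}\circ S_x$ is $1/s$-Lipschitz. Since the normal hazard rate is increasing, $\log\max\{\bar\Phi,\delta\}$ is $c$-Lipschitz. Composing the two functions proves the claim. ∎

The direction $e$ need not be known. In this case $\kappa=H/s$ and $\varrho=\beta c/s$, so $\varrho<1$ is a global counterpart of the curvature condition in [8].

**Example 2.1 (Portfolio log-loss).** Let $F(x,\omega)=-\log\sum_ix_i\exp(\mu_i+\langle a_i,\omega\rangle)$ on the part of the simplex where all $x_i\ge x_{\min}>0$. Then $G=1/x_{\min}$, $H=\max_i\|a_i\|$, and $\beta=0$. If a unit vector $e$ satisfies $\langle a_i,e\rangle\le-s<0$ for all $i$, Lemma 2.2 applies at every confidence level.

**Example 2.2 (Small noise).** Let $F(x,\omega)=F_0(x,\sigma\omega)$, where $F_0$ satisfies (A1), (A2), and the hypothesis of Lemma 2.2 with curvature $\beta_0$ and slope $s_0$. Then $\varrho=\sigma\beta_0c/s_0$. The logarithmic regime extends to $\log(1/\delta)\approx s_0^2/(2\sigma^2\beta_0^2)$.

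### 2.2. Fermi–Dirac sampling distributions

Fix $\eta\in(0,1/2]$ and define

$$
\nu=\Big(1-\frac{(1-\eta)^2}{\varrho}\Big)_+,\qquad \gamma=\frac{(1-\nu)\lambda}{1-\eta},\qquad \Gamma=\frac{2\delta^{-\nu}}\eta,\qquad K=2\lambda H, \tag{2.1}
$$

with $\nu=0$ if $\varrho=0$. Then $\gamma\beta\le1-\eta$ and $\gamma H\le K$.

Let $\mathrm{sigm}(u)=1/(1+e^{-u})$. For a pair $(x,t)$ and $\tau\in[0,1]$, put

$$
U(\omega)=-\log\mathrm{sigm}\big(\gamma(F(x,\omega)-t)\big),\qquad M=\mathbb E_Pe^{-U},\qquad dq_\tau\propto e^{-\tau U}dP .
$$

The distribution $q_1$ is the continuous, normalized version of the dual weights in [4] with reference distribution $P$.

**Proposition 2.3 (The smoothing window).** *Under (A2) and (A3), the following hold for all $x$, $t$, and $\tau\in[0,1]$.*

*(i) The function $\tau U$ is $K$-Lipschitz, and $q_\tau$ is $\eta$-strongly log-concave.*

*(ii) $M\le\Gamma\,\bar S_x(t)$.*

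*Proof.* Conjugacy with the Fermi–Dirac entropy gives

$$
U=\max_{0\le w\le1}\big\{-w\gamma(F-t)-w\log w-(1-w)\log(1-w)\big\}.
$$

Each function in the maximum is $\gamma H$-Lipschitz and becomes convex after adding $\gamma\beta\|\omega\|^2/2$. This proves (i).

For (ii), let $L$ be a standard logistic variable, so that $M=\mathbb E\,S_x(t-L/\gamma)$. Since $S_x\le1$, assumption (A3) gives

$$
S_x(t-L/\gamma)\le\big(\bar S_x(t)e^{\lambda L_+/\gamma}\big)^{1-\nu}\le\delta^{-\nu}\bar S_x(t)\,e^{(1-\eta)L_+}.
$$

The logistic density at $u>0$ is at most $e^{-u}$. Hence $\mathbb Ee^{(1-\eta)L_+}\le1/2+1/\eta\le2/\eta$. ∎

### 2.3. Self-bounding of the Rockafellar–Uryasev function

A subgradient sampled from the tail estimates a subgradient of $V(\cdot,t)$ only up to the unknown factor $S_x(t)/\delta$. This factor can be as large as $1/\delta$. We show that it is large only where the optimality gap is proportionally large. Define

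$$
\Delta(x,t)=V(x,t)-f^\star\ge0,\qquad W(x,t)=1+\lambda\Delta(x,t),\qquad v(t)=\min_{x\in\mathcal X}V(x,t).
$$

Fix a minimizer $x^\star$ of $f$, and put $t^\star=t_{x^\star}$. The function $v$ is convex, and $v(t^\star)=f^\star=\min v$.

**Lemma 2.4 (Self-bounding).** *Under (A1)–(A3), for all $x$ and $t$,*

$$
\frac{\bar S_x(t)}\delta\le2W(x,t),\qquad \frac{\Psi(x,t)}\delta\le\frac{4H}c\,W(x,t). \tag{2.2}
$$

*Moreover, $v(t)-f^\star\le2|t-t^\star|$ whenever $|t-t^\star|\le1/\lambda$.*

*Proof.* Let $A=\bar S_x(t)/\delta\ge1$. We have $\partial_tV=1-S_x/\delta$ almost everywhere, and $\bar S_x=\delta$ on $[t_x,\infty)$. Therefore

$$
\Delta\ge V(x,t)-f(x)\ge\int_t^\infty\Big(\frac{\bar S_x(u)}\delta-1\Big)du\ge\int_0^{(\log A)/\lambda}(Ae^{-\lambda u}-1)\,du=\frac{A-1-\log A}\lambda .
$$

Since $\log A\le A/2$, the first bound follows.

Next, $t+\Psi/(2\delta)\ge\mathrm{CVaR}_{1-2\delta}(F(x,\omega))$. Lemma 2.1 gives

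$$
\frac\Psi\delta=2\Big(V-t-\frac\Psi{2\delta}\Big)\le2\big(V-f(x)\big)+\frac{4H}c\le2\Delta+\frac{4H}c .
$$

The second bound follows because $\lambda H/c\ge1$.

Finally, (A3) gives $S_{x^\star}(t)\le e\delta$ for $|t-t^\star|\le1/\lambda$. Thus $|\partial_tV(x^\star,t)|\le2$ on this interval, and $v(t)\le V(x^\star,t)$ gives the last claim. ∎

## 3. Convergence analysis

In this section, (A1)–(A3) hold, $0<\varepsilon\le1/\lambda$, and exact independent draws from $q_\tau$ are available.

### 3.1. Complete algorithm

Put $\varepsilon_0=\varepsilon/12$ and $D=GR+H(z+2)$. Let $J$ be the least positive integer with $2D(2/3)^{J-1}\le3\varepsilon_0$. Set

$$
p=\frac1{60J},\qquad \xi=\frac{c\varepsilon_0}{16H},\qquad B=\lceil2\Gamma\rceil,
$$

$$
T=\Big\lceil\Big(\frac{4GR}{p\varepsilon_0}\Big)^2\Big\rceil,\qquad N_1=\Big\lceil\frac{2K^2}{\eta p\xi^2}\Big\rceil,\qquad N_2=\Big\lceil\frac{256H^2\Gamma}{\eta p\varepsilon_0^2}\Big\rceil .
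$$

Choose any $x_0\in\mathcal X$ and draw $\omega_0\sim P$. The initial interval has center $F(x_0,\omega_0)$ and half-length $D$. The algorithm performs $J$ rounds.

*Step 1. Thresholds.* For the current interval $[l,r]$, take $t_1=(2l+r)/3$ and $t_2=(l+2r)/3$.

*Step 2. Subproblem solution.* For each $t\in\{t_1,t_2\}$, start from $x_0$ and repeat the following for $j=0,\dots,T-1$. Draw up to $B$ samples from the distribution $q_1$ associated with $(x_j,t)$. Accept each sample $\omega$ with probability

$$
\tfrac12e^{U(\omega)}\mathbf 1\{F(x_j,\omega)>t\}\le1 .
$$

Let $\hat g_j=g(x_j,\omega)$ at the first accepted sample, and let $\hat g_j=0$ if none is accepted. Update

$$
x_{j+1}=\mathrm{proj}_{\mathcal X}\Big(x_j-\frac R{G\sqrt T}\,\hat g_j\Big).
$$

Choose $\hat x(t)$ uniformly among $x_0,\dots,x_{T-1}$.

*Step 3. Value estimation.* At the pair $(\hat x(t),t)$, draw $\omega_i\sim q_{i/N_1}$ for $i\le N_1$ and $\omega_i'\sim q_1$ for $i\le N_2$. With $Y=(F-t)_+e^U$, compute

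$$
\hat L=-\frac1{N_1}\sum_iU(\omega_i),\qquad \bar Y=\frac1{N_2}\sum_iY(\omega'_i),\qquad \hat V(t)=t+\frac{e^{\hat L}\bar Y}\delta .
$$

Here $\hat L$ is a path sampling estimate of $\log M$ [12]. Keep $[l,t_2]$ if $\hat V(t_1)\le\hat V(t_2)$, and keep $[t_1,r]$ otherwise.

The output is the decision $\hat x(t)$ with the smallest $\hat V(t)$ over all rounds.

### 3.2. Subproblem convergence

**Proposition 3.1 (Subproblem accuracy).** *For each $t$, with probability at least $1-p$, the point $\hat x=\hat x(t)$ satisfies*

$$
V(\hat x,t)-v(t)\le\varepsilon_0W(\hat x,t).
$$

*Proof.* Let $y$ minimize $V(\cdot,t)$. Condition on the history through $x_j$, and write $S=S_{x_j}(t)$ and $\bar S=\bar S_{x_j}(t)$. Suppose first that $S>0$.

A draw is accepted with probability $S/(2M)$, and an accepted draw has law $P(\,\cdot\mid F(x_j,\cdot)>t)$. By Proposition 2.3(ii), some draw is accepted with probability at least

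$$
1-e^{-BS/(2M)}\ge1-e^{-S/\bar S}\ge\frac S{2\bar S}.
$$

Convexity gives

$$
\mathbb E_P\big[\mathbf 1\{F(x_j,\omega)>t\}\langle g(x_j,\omega),x_j-y\rangle\big]\ge\Psi(x_j,t)-\Psi(y,t)\ge0 .
$$

Together with (2.2), these inequalities yield

$$
\mathbb E\big[\langle\hat g_j,x_j-y\rangle\mid x_j\big]\ge\frac{\Psi(x_j,t)-\Psi(y,t)}{2\bar S}\ge\frac{V(x_j,t)-v(t)}{4W(x_j,t)} .
$$

If $S=0$, all three expressions vanish.

Nonexpansiveness of the projection and $\|\hat g_j\|\le G$ give the usual telescoping bound $\sum_j\langle\hat g_j,x_j-y\rangle\le GR\sqrt T$. Hence

$$
\mathbb E\,\frac{V(\hat x,t)-v(t)}{W(\hat x,t)}\le\frac{4GR}{\sqrt T}\le p\varepsilon_0 .
$$

Markov's inequality completes the proof. ∎

**Proposition 3.2 (Value accuracy).** *At any pair $(x,t)$, the estimate in Step 3 satisfies $|\hat V-V(x,t)|\le\varepsilon_0W(x,t)$ with probability at least $1-2p$.*

*Proof.* Let $u(\tau)=\mathbb E_{q_\tau}U$. Then $\log M=-\int_0^1u(\tau)\,d\tau$. By Proposition 2.3(i) and (F2),

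$$
|u'(\tau)|=\mathrm{Var}_{q_\tau}U\le K^2/\eta .
$$

Both the absolute bias and the variance of $\hat L$ are therefore at most $K^2/(\eta N_1)\le p\xi^2/2$. Since $\xi\le\lambda\varepsilon_0/16<1/2$, the mean squared error is at most $p\xi^2$. Thus $|\hat L-\log M|\le\xi$ with probability at least $1-p$.

Next, $\mathbb E_{q_1}Y=\Psi/M$. The map $w\mapsto w_+(1+e^{-\gamma w})$ is $2$-Lipschitz, and $\nabla Y=0$ almost everywhere on $\{F\le t\}$. By (F2),

$$
\mathrm{Var}_{q_1}Y\le\frac{4H^2}\eta\,q_1(F>t)\le\frac{4H^2S_x(t)}{\eta M}.
$$

Proposition 2.3(ii) and (2.2) then give

$$
\mathrm{Var}\Big(\frac{M\bar Y}\delta\Big)\le\frac{4H^2\Gamma\bar S_x(t)^2}{\eta N_2\delta^2}\le\frac{16H^2\Gamma W^2}{\eta N_2}\le p\Big(\frac{\varepsilon_0W}4\Big)^2 .
$$

So $|M\bar Y-\Psi|/\delta\le\varepsilon_0W/4$ with probability at least $1-p$. On both events,

$$
|\hat V-V|\le(e^\xi-1)\frac\Psi\delta+e^\xi\,\frac{|M\bar Y-\Psi|}\delta\le2\xi\cdot\frac{4H}cW+\frac{\varepsilon_0W}2=\varepsilon_0W. \qquad∎
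$$

### 3.3. Convergence of the outer iteration

**Theorem 3.3 (Convergence with exact samples).** *The output $\hat x$ satisfies $f(\hat x)\le f^\star+\varepsilon$ with probability at least $0.85$.*

*Proof.* By (A1), $|t^\star-t_{x_0}|\le GR$. By (F1), $|F(x_0,\omega_0)-t_{x_0}|\le H(z+2)$ with probability at least $\mathbb P(|Z|\le2)\ge0.95$. In that case the initial interval contains $t^\star$. The conclusions of Propositions 3.1 and 3.2 hold at all $2J$ tested thresholds, except with probability at most $6Jp=0.1$. Assume that all these events occur.

For a tested threshold, write $E(t)=v(t)-f^\star$ and $\Delta=\Delta(\hat x(t),t)$. Since $\varepsilon_0W\le\varepsilon_0+\Delta/10$, Proposition 3.1 gives $E(t)\le\Delta\le\frac{10}9(E(t)+\varepsilon_0)$. Proposition 3.2 then gives

$$
\tfrac9{10}E(t)-\varepsilon_0\le\tfrac9{10}\Delta-\varepsilon_0\le\hat V(t)-f^\star\le\tfrac{11}9E(t)+\tfrac{20}9\varepsilon_0 . \tag{3.1}
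$$

We claim that some tested threshold has $E(t)\le6\varepsilon_0$. If $t^\star$ is still in the interval at the start of round $J$, both thresholds of that round are within $3\varepsilon_0$ of it. Lemma 2.4 then proves the claim.

Otherwise, consider the round that discards $t^\star$. By symmetry, suppose that $t^\star\in(t_2,r]$ and $\hat V(t_1)\le\hat V(t_2)$. Convexity gives $E(t_2)\le E(t_1)/2$. By (3.1),

$$
\tfrac95E(t_2)-\varepsilon_0\le\tfrac{11}9E(t_2)+\tfrac{20}9\varepsilon_0,
$$

so $E(t_2)\le6\varepsilon_0$.

The smallest estimate is therefore at most $f^\star+\frac{86}9\varepsilon_0$. Applying (3.1) to the output gives $f(\hat x)-f^\star\le\Delta\le12\varepsilon_0=\varepsilon$. ∎

## 4. Implementation and oracle complexity

### 4.1. Inexact sampling

The next lemma is a variant of the sampler in [13]. Appendix A proves it in the form needed here, where $U$ itself need not be convex.

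**Lemma 4.1 (Dimension-free sampling).** *Let $K\ge1$ and $\eta,\zeta\in(0,1/2]$. Suppose that $U$ is $K$-Lipschitz and that $d\pi\propto e^{-U}dP$ is $\eta$-strongly log-concave. A sample within total variation distance $\zeta$ of $\pi$ can be generated with*

$$
O\Big(\frac{K^2}\eta\log^3\frac K{\eta\zeta}\Big)
$$

*evaluations of $U$.*

### 4.2. Counting evaluations

**Theorem 4.2 (Oracle complexity).** *Assume (A1)–(A3). Let $0<\varepsilon\le1/\lambda$ and $\eta\in(0,1/2]$, and define $\nu$ by (2.1). With the sampler of Lemma 4.1, Algorithm 1 returns an $\varepsilon$-minimizer with probability at least $0.8$. The number of oracle calls is*

$$
O\Big(\frac{\delta^{-\nu}}{\eta^3}\,\kappa^2c^2\,\frac{G^2R^2+\kappa^2H^2}{\varepsilon^2}\,\log^6\frac{GR+H}{\delta^\nu\eta\varepsilon}\Big), \tag{4.1}
$$

*with an absolute implied constant. Only $O\big((1+G^2R^2/\varepsilon^2)\log^3((GR+H)/\varepsilon)\big)$ of these calls require a subgradient.*

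*If $\varrho<1$, the choice $\eta=(1-\varrho)/2$ gives $\nu=0$. If $\varrho\ge1$, the choice $\eta=1/\log(1/\delta)$ gives $\delta^{-\nu}\le e^2\delta^{-(1-1/\varrho)}$.*

*Proof.* Since $\max\{2,z\}\le c\le\lambda H\le H/\varepsilon$, we have $J=O(\log((GR+H)/\varepsilon))$. Using $K=2\kappa c$, the number of draws is at most

$$
n=2J(TB+N_1+N_2)=O\Big(J^3\,\frac{\delta^{-\nu}}{\eta^2}\,\frac{G^2R^2+\kappa^2H^2}{\varepsilon^2}\Big).
$$

Generate each draw by applying Lemma 4.1 to $\tau U$ with $\zeta=1/(20n)$. Coupling the draws one at a time, the resulting run agrees with an exact run except with probability $0.05$. Theorem 3.3 gives the success probability, and multiplying $n$ by the cost of a draw gives (4.1). At most $2JT$ subgradients are used. Both choices of $\eta$ are verified using $(1-\eta)^2\ge1-2\eta$. ∎

**Corollary 4.3 (Concave losses).** *Assume (A1) and (A2) with $\beta=0$, and make no hazard assumption. For every $\varepsilon>0$, an $\varepsilon$-minimizer can be found with probability at least $0.8$ using a number of calls polynomial in $\log(1/\delta)$, $GR/\varepsilon$, and $H/\varepsilon$, independently of $d$ and $m$.*

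*Proof.* Append an independent normal coordinate $Z$, and replace $F$ by $F+sZ$ with $s=\varepsilon/(2c)$. This raises each CVaR value by an amount between $0$ and $\varepsilon/2$. Lemma 2.2 gives (A3) with $\lambda=2c^2/\varepsilon$. Apply Theorem 4.2 with $\varrho=0$, Lipschitz constant $H+s$, and accuracy $1/\lambda\le\varepsilon/2$. ∎

## 5. Lower bounds

Throughout this section, $G=R=H=1$ and $\lambda=\kappa c$.

### 5.1. The logarithmic factor is necessary

In the following instances, the subgradient has a weak hidden correlation $\theta$ with the loss. Conditioning on the tail amplifies its effect to $c\theta$, while detecting it takes order $\theta^{-2}$ calls.

**Theorem 5.1 (Logarithmic lower bound).** *Let $\kappa>1$, $\varrho\ge0$, $\delta\le1/20$, and $0<\varepsilon\le(1-1/\kappa)/256$. Then $\mathcal N(\delta,\varepsilon)\ge2^{-13}c^2/\varepsilon^2$, even for losses concave in $\omega$.*

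*Proof.* **Step 1: the instances.** Put $s=(1+1/\kappa)/2$ and $\theta=16\varepsilon/c$. Let $\mathcal X$ be the centered ball of radius $1/2$ in $\mathbb R^d$. Draw $b$ uniformly from $\{\pm d^{-1/2}\}^d$. Independently, draw $a\in\mathbb R^m$ and $A\in\mathbb R^{d\times m}$ with independent $N(0,1/m)$ entries. Define

$$
y_0(\omega)=\langle a,\omega\rangle,\qquad y(\omega)=\theta y_0(\omega)\,b+\frac{A\omega}{2\sqrt d},
$$

$$
F(x,\omega)=sy_0(\omega)+\psi(x,y(\omega)),\qquad \psi(x,y)=\min_{x'\in\mathcal X}\big\{\langle x',y\rangle+\|x-x'\|\big\}.
$$

The function $\psi$ is convex and $1$-Lipschitz in $x$, and concave and $\frac12$-Lipschitz in $y$. For $x\in\mathcal X$,

$$
\langle x,y\rangle-(\|y\|-1)_+\le\psi(x,y)\le\langle x,y\rangle . \tag{5.1}
$$

The oracle returns the minimum-norm subgradient of $\psi(\cdot,y(\omega))$. Below, $o(1)$ denotes a quantity made arbitrarily small by taking first $d$ and then $m$ large.

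With probability $1-o(1)$, the Gram matrix of $a$ and the rows of $A$ is as close to the identity as we wish. On this event, $F(x,\cdot)$ has Lipschitz constant at most $s+\theta/2+o(1)<1$. Its slope along $a/\|a\|$ is at least $s-\theta/2-o(1)>1/\kappa$. By Lemma 2.2, the instance belongs to the class.

**Step 2: a good decision reveals $b$.** The loss is a Lipschitz function of the Gaussian vector $(y_0,A\omega)$, uniformly in $x$. Up to an error $o(1)$ in $f$, we may therefore take this vector to be standard normal. The upper bound in (5.1) gives

$$
f(-b/2)\le c\,(s-\theta/2)+o(1).
$$

For the lower bound, note that

$$
(\|y\|-1)_+\le\big(\theta|y_0|-\tfrac14\big)_++\Big(\frac{\|A\omega\|}{2\sqrt d}-\frac34\Big)_+ .
$$

The first term is at most $\theta^2y_0^2$. The second is independent of $y_0$ and has mean $o(1)$. Condition on $\{y_0>z\}$, and use $\mathbb E[Z^2\mid Z>z]=1+zc\le2c^2$. This gives

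$$
f(x)\ge c\,(s+\theta\langle x,b\rangle)-2c^2\theta^2-o(1).
$$

If $\langle x,b\rangle\ge-1/4$, it follows that $f(x)-f^\star\ge4\varepsilon-512\varepsilon^2-o(1)>\varepsilon$.

**Step 3: the information in $n$ calls.** Strengthen the oracle so that it returns $(y_0(\omega),y(\omega))$. This map is linear, so we may assume that the queries $e_1,\dots,e_n$ are orthonormal. Given $b$ and the past, the restriction of $(a,A)$ to the orthogonal complement of the earlier queries has its original Gaussian law. After rescaling, the observations are therefore

$$
Z_k,\qquad 2\theta s_jZ_k+Z_{kj}\qquad(k\le n,\ j\le d).
$$

Here $s_j=\sqrt d\,b_j$, and all the $Z$'s are independent standard normals, independent also of $b$ and of the algorithm's randomness.

The signs $s_j$ are independent under the posterior. Put $r=4\theta^2\sum_kZ_k^2$. The posterior mean $\bar s_j$ equals $\tanh(s_jr+\sqrt r\,Z_j')$, where $Z'_j$ is standard normal given $r$ and $s_j$. Since $\tanh$ is odd and $1$-Lipschitz,

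$$
\mathbb E\bar s_j^2=\mathbb E[s_j\bar s_j]=\mathbb E\tanh(r+\sqrt r\,Z'_j)\le\mathbb Er=4\theta^2n .
$$

Any output $\hat x\in\mathcal X$ consequently satisfies $\mathbb E\langle\hat x,b\rangle^2\le\frac14(4\theta^2n+1/d)$. By Markov's inequality,

$$
\mathbb P\big(\langle\hat x,b\rangle<-1/4\big)\le16\theta^2n+4/d .
$$

If $n\le1/(32\theta^2)=2^{-13}c^2/\varepsilon^2$, the average success probability over admissible instances is at most $1/2+o(1)<2/3$. ∎

### 5.2. Polynomial cost beyond the threshold

The function $\|\omega\|^2/2$ has curvature $1$ and hazard rate at most $1$, so it sits at the threshold. We use the remaining curvature $\varrho-1$ to move its tail into a hidden cone.

For $0<a<1$ and $w\ge1$, write $I(a)=-\log(1-a^2)$ and $\Lambda(w)=w-1-\log w$. In dimension $m=2n$, the variable $X=\|\omega\|^2/2$ has the Gamma$(n,1)$ law and is independent of $\omega/\|\omega\|$. For a unit vector $u$, the standard gamma and spherical cap estimates are

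$$
P(X>nw)=e^{-n(\Lambda(w)+o(1))},\qquad P\big(\langle u,\omega\rangle\ge a\|\omega\|\big)=e^{-n(I(a)+o(1))}. \tag{5.2}
$$

**Theorem 5.2 (Hidden cone).** *Let $\varrho>1$ and $0<a<b<1$, and put $\bar m=1+(\varrho-1)(b-a)^2/4$. Suppose that $w\ge\bar m$ and $r$ satisfy*

$$
I(b)+\Lambda(w/\bar m)<r<\Lambda(w),\qquad \kappa>\frac{\varrho+2}3\sqrt{\frac{\varrho w}r}. \tag{5.3}
$$

*Then there is $\varepsilon_1>0$, independent of $\delta$, such that*

$$
\mathcal N(\delta,\varepsilon_1)\ge\delta^{-I(a)/r+o(1)}\qquad(\delta\to0).
$$

*The bound holds with one decision variable, even if the oracle also returns first derivatives in $\omega$.*

*Proof.* **Step 1: the instances.** Put $n=\lceil\log(1/\delta)/r\rceil$, $m=2n$, $\bar X=\varrho nw$, and $\mathcal X=[-\frac12,\frac12]$. Draw a uniform unit vector $u$ and an independent uniform sign $s$. Define

$$
\chi(\omega)=\Big(\frac{\langle u,\omega\rangle}{\|\omega\|}-a\Big)_+^2,\qquad \mu_x=\frac{\varrho-1}4+\frac{\lambda sx}{\bar X},
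$$

$$
\lambda F(x,\omega)=\min\{X,\bar X\}\,\big(1+\mu_x\chi(\omega)\big),
$$

with $F(x,0)=0$. Since $\lambda/\bar X=O(n^{-1/2})$, we have $0\le\mu_x\le(\varrho-1)/3$ for small $\delta$.

**Step 2: the assumptions.** The loss is affine in $x$, with

$$
s\,\partial_xF=\chi\min\{X,\bar X\}/\bar X\in[0,1]. \tag{5.4}
$$

This proves (A1).

For (A2), write $\lambda F=\min\{F_1,F_2\}$, where

$$
F_1=\tfrac12\|\omega\|^2+\tfrac{\mu_x}2\big(\langle u,\omega\rangle-a\|\omega\|\big)_+^2,\qquad F_2=\bar X(1+\mu_x\chi).
$$

The function $\langle u,\omega\rangle-a\|\omega\|$ is concave, and its gradient has norm at most $1$ where the function is positive. Thus $F_1$ has a Lipschitz gradient, with $\|\nabla F_1\|\le(1+\mu_x)\|\omega\|$ and $\nabla^2F_1\preceq(1+\mu_x)I_m$ almost everywhere.

Direct differentiation gives $\|\nabla\chi\|\le2/\|\omega\|$ and $\|\nabla^2\chi\|\le6/\|\omega\|^2$ almost everywhere. Since $3\mu_x<\varrho$, we have $\nabla^2F_2\preceq\varrho I_m$ on a neighborhood of $\{X\ge\bar X\}$, the region where $F_2$ is active.

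A minimum of concave functions is concave. Hence $\lambda F-\varrho\|\omega\|^2/2$ is locally concave, and therefore concave. The Lipschitz constant of $\lambda F$ is at most $\frac{\varrho+2}3\sqrt{2\bar X}$. By (5.3) and $c^2\sim2nr$, this is below $\lambda$ for small $\delta$. This proves (A2).

For $t<\bar X$, the event $\{\lambda F>t\}$ equals $\{(1+\mu_x\chi)X>t\}$. The gamma variable $X$ has hazard rate at most $1$, and multiplication by an independent factor at least $1$ preserves this bound. Also,

$$
P(\lambda F\ge\bar X)\le P(X\ge nw)=o(\delta).
$$

This proves (A3).

**Step 3: the tail lies in the cone.** Put $x^\circ=-s/2$. Restricting to directions with $\langle u,\omega\rangle\ge b\|\omega\|$ and using (5.2), we obtain for small $\delta$

$$
P\big(\lambda F(x^\circ,\omega)>nw\big)\ge e^{-n(I(b)+\Lambda(w/\bar m)+o(1))}\ge\delta .
$$

Let $\mathcal T$ be an event of probability $\delta$ on which $F(x^\circ,\cdot)$ takes its largest values. On $\mathcal T$ we have $\lambda F(x^\circ,\omega)>nw$, and hence $\min\{X,\bar X\}\ge\bar X/\varrho^2$.

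Choose $\chi_0>0$ so small that $w'=w/(1+\varrho\chi_0)>1$ and $\Lambda(w')>r$. Then

$$
P(\mathcal T\cap\{\chi\le\chi_0\})\le P(X>nw')=o(\delta).
$$

For every $x$ with $sx\ge0$, equation (5.4) now gives

$$
f(x)-f(x^\circ)\ge\mathbb E\big[F(x,\omega)-F(x^\circ,\omega)\mid\mathcal T\big]\ge(1-o(1))\frac{\chi_0}{2\varrho^2}.
$$

With $\varepsilon_1=\chi_0/(3\varrho^2)$, a successful output must satisfy $s\hat x<0$.

**Step 4: the cone is hard to find.** Run an algorithm for $N$ calls on the reference loss $\min\{X,\bar X\}/\lambda$. Its queries and output are independent of $(u,s)$. The run on the actual loss is identical unless some nonzero query satisfies $\langle u,\omega\rangle\ge a\|\omega\|$. By (5.2), the success probability is at most $\frac12+Ne^{-n(I(a)+o(1))}$. Reaching $2/3$ requires $N\ge\delta^{-I(a)/r+o(1)}$. ∎

**Remark 5.1 (Large curvature).** Take $b=1/2$, $a=1/2-\varrho^{-1/4}$, and $w=\bar m$. For large $\varrho$, condition (5.3) holds with $r$ arbitrarily close to $I(1/2)$, provided $\kappa$ is large enough. The exponent $I(a)/r$ can therefore be made arbitrarily close to $1$, the exponent of ordinary Monte Carlo.

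### 5.3. Proof of Theorem 1.1

Part (i) follows from Theorems 4.2 and 5.1, since $c^2$ is within constant factors of $\log(1/\delta)$. Part (ii) and the upper bound in (iii) follow from Theorem 4.2 at accuracy $\min\{\varepsilon,1/\lambda\}$.

For the lower bound in (iii), first let $1<\varrho\le2$. Take $a=1/2$ and $b=3/4$, so that $\bar m=1+(\varrho-1)/64$. Put $w=\bar m/(\bar m-1)\le65/(\varrho-1)$. Then

$$
\Lambda(w)-\Lambda(w/\bar m)=1-\log\bar m\ge\tfrac{63}{64}>\log\tfrac{16}7=I(b),
$$

so some $r$ satisfies the first condition in (5.3).

Since $w/\bar m\ge64$ and $\bar m\le65/64$, we have $r>\Lambda(w/\bar m)\ge0.9w$. The second condition holds because $\frac43\sqrt{2/0.9}<2\le\kappa$. Finally,

$$
\frac{I(a)}r\ge\frac{\log(4/3)}w\ge\frac{\varrho-1}{250}\ge\frac1{250}\Big(1-\frac1\varrho\Big).
$$

For $\varrho>2$, the class contains the class for $\varrho=2$, whose exponent is at least $1/250$. ∎

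## 6. Conclusion

For Gaussian inputs and losses satisfying (A1)–(A3), the product of curvature and hazard rate determines whether importance sampling can remove the polynomial cost of high confidence. Below $\varrho=1$, Fermi–Dirac sampling replaces $1/\delta$ by $\log(1/\delta)$ at accuracies finer than $1/\lambda$, and that logarithm is necessary in our oracle model. Above $\varrho=1$, every algorithm pays a power of $1/\delta$ on some instance.

Three questions remain open. For $\varrho>1$, we have determined the exponent only up to a constant factor, and we have not settled the joint dependence on $\delta$ and $\varepsilon$. The dependence on $\kappa$ in (4.1) is not claimed to be optimal. Finally, Theorem 5.1 does not apply to oracles that also return derivatives in $\omega$, and the logarithm may be removable there.

## Appendix A. Proof of Lemma 4.1

Let $k\ge1$ be an integer, and put $h=1/(4kK^2)$. For $y\in\mathbb R^m$, define

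$$
P_y=N\Big(\frac y{1+h},\frac h{1+h}I_m\Big),\qquad d\pi_y\propto e^{-U}dP_y .
$$

**Step 1: the ideal chain.** From $\omega$, draw $y\sim N(\omega,hI_m)$ and then draw the next state from $\pi_y$. This is a Gibbs sampler with invariant law $\pi$.

The law $\pi_y$ is $(\eta+1/h)$-strongly log-concave, and $\log(d\pi_{y'}/d\pi_y)$ is $\|y-y'\|/h$-Lipschitz. By (F2),

$$
W_2(\pi_y,\pi_{y'})\le\frac{\|y-y'\|}{1+\eta h},\qquad W_2(P,\pi)\le K .
$$

Start the chain from $P$. After $n-1=\lceil\frac2{\eta h}\log\frac K{\zeta\sqrt h}\rceil$ steps, its Wasserstein distance from $\pi$ is at most $\zeta\sqrt h$. The total variation distance between $N(\omega,hI_m)$ and $N(\omega',hI_m)$ is at most $\|\omega-\omega'\|/(2\sqrt h)$. One more step therefore brings the chain within total variation distance $\zeta/2$ of $\pi$.

**Step 2: drawing from $\pi_y$.** Draw independent $\omega,\omega'\sim P_y$, and put $\Theta=U(\omega')-U(\omega)$. Accept $\omega$ with probability $\min\{1,e^\Theta/2\}$.

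The measure $A\mapsto\mathbb E[\mathbf 1_A(\omega)e^\Theta/2]$ is a multiple of $\pi_y$, and its mass is at least $1/2$ by Jensen's inequality. By (F3), truncating the weight at $1$ removes mass at most

$$
\mathbb E(e^\Theta/2-1)_+\le2^{-k}\mathbb Ee^{k\Theta}\le2^{-k}e^{k^2K^2h}\le(2/3)^k .
$$

An accepted sample is thus within total variation distance $2(2/3)^k$ of $\pi_y$. Since $\Theta$ is symmetric, each trial succeeds with probability at least $1/4$. Stop after $2k$ trials, and return an arbitrary point if all fail. This adds an error of at most $(3/4)^{2k}\le(2/3)^k$.

**Step 3: the total cost.** The implemented chain differs from the ideal one by at most $3n(2/3)^k$ in total variation. This is at most $\zeta/2$ for some $k=O(\log(K/(\eta\zeta)))$. The number of evaluations is at most $4kn$, which has the stated order. ∎
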